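# Conditions for noisy joint support set reconstruction with one matrix for all signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Ryu and Lee [1] proposed that $M=O\left(K+\frac KS\log(N/K)\right)$ measurements per vector suffice to find the joint support set of $S$ vectors that are $K$-sparse in $\mathbb R^N$. About $\log(N/K)$ vectors would then bring $M$ down to order $K$. We ask what holds when one matrix must work for every signal.

We assume that $K^{1+\alpha}\le N\le K^\beta$ and that the columns have norm at most one. The nonzero signal rows have norm at least one, and the spectral norm of the signal is within a constant factor of the least possible. The noise is Gaussian or bounded in spectral norm, within a polylogarithmic factor of the level at which one row can be detected.

We prove that $M=O(K)$ is possible **if and only if $S=\Omega(K)$**. Let $\Lambda=(\log N)^{1/2}/(\log\log N)^{3/2}$. The optimum over all matrices and decoders is $\Theta(K+K^2/S)$ for $S\ge K/\Lambda$, and it is $\Omega(K\Lambda)$ for smaller $S$. If only the correlations of the noise with the columns are bounded, the optimum is $\Theta(\min\{N,K+K^2/S\})$ for every $S\ge\log N$. An explicit matrix attains these optimal orders. Under bounded noise of constant level, a normalized Gaussian matrix needs $\Omega(K\log N)$ rows for every $S$.

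Keywords: compressed sensing, joint support set, uniform reconstruction

## 1. Introduction

In the multiple measurement vectors (MMV) model [2], one $M\times N$ matrix is applied to $S$ sparse vectors whose nonzero entries occupy the same $K$ positions. The basic design question is how far additional vectors can replace measurements.

Duarte *et al.* [3] and Tang and Nehorai [4] gave sufficient conditions for large $S$. Park, Ryu and Lee [1] proposed the tradeoff

$$M=O\left(K+\frac KS\log(N/K)\right).\tag{1}$$

Gains from $S$ were also proved for random coefficients by Gribonval *et al.* [5], and for fixed $K$ and $S$ by Jin and Rao [6]. These results average over the matrix, the signal or both. A device with a built-in matrix calls for a uniform guarantee, in which one matrix serves all signals.

A uniform gain requires diverse vectors. Without noise, Davies and Eldar [7] showed that the exact requirement for signals of rank $r$ is $M\ge 2K-r+1$. With noise, the closest work that we know is by Chen, Li, Tian and Zhu [8]. For $S=1$ and noise bounded through its correlations with the columns, they showed that random sub-Gaussian matrices need order $K^2$ rows. We know of no earlier result that determines the uniform noisy tradeoff between $M$ and $S$ over all matrices.

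We show that, in the ranges stated in the abstract, the uniform tradeoff is $K+K^2/S$. In the same model, (1) is achievable for each fixed signal. Thus the number of vectors needed for $M=O(K)$ rises from $O(\log N)$ to order $K$.

The main step is a geometric fact about arbitrary matrices with columns of norm at most one (Lemma 8). If there are enough columns, one of them is close to a combination of $L$ others whose coefficient vector has norm $O(\sqrt{M/L})$. This holds even when $L$ is much smaller than $M$.

Sec. 2 gives the model. Sec. 3 constructs signals on which every decoder fails. Sec. 4 contains the main results, and Sec. 5 concludes.

## 2. Notations and system model

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The number of nonzero entries is $\|\cdot\|_0$, and $\mathbf e_i$ is a coordinate vector. Relative entropy is $D(\cdot\|\cdot)$ and mutual information is $\mathbb I(\cdot\,;\cdot)$. Logarithms are natural.

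The measurements are

$$\mathbf Y=\mathbf F\mathbf X+\mathbf W\in\mathbb R^{M\times S}.$$

The columns $\mathbf f_1,\dots,\mathbf f_N$ of $\mathbf F$ always have norm at most one. The rows of $\mathbf X\in\mathbb R^{N\times S}$ are $\mathbf x^l$, and the joint support set is $\mathcal I=\{l:\mathbf x^l\ne\mathbf 0\}$. We put

$$d:=\lceil K/S\rceil,\qquad \Lambda:=\frac{(\log N)^{1/2}}{(\log\log N)^{3/2}}.$$

We fix $\alpha>0$, $\beta\ge1+\alpha$ and $b\ge2$. We assume that $K^{1+\alpha}\le N\le K^\beta$ and that $K$ is sufficiently large. Constants may depend on $\alpha,\beta,b$, but never on $S$.

**Definition 1:** The class $\mathcal X$ consists of all $\mathbf X$ that have exactly $K$ nonzero rows, each of norm at least one, and satisfy $\|\mathbf X\|\le5\sqrt d$.

Any matrix with $K$ such rows has $\|\mathbf X\|^2\ge K/\min\{K,S\}\ge d/2$. Thus $\mathcal X$ contains only signals that are as diverse as possible up to a constant. Each has stable rank at least $\min\{K,S\}/50$.

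We consider three noise models.

- **(G)** The entries of $\mathbf W$ are independent $\mathcal N(0,\sigma^2)$, where
$$\frac{1}{\sqrt S(\log N)^{b}}\le\sigma^2\le\frac{1}{400\left(\sqrt{S\log N}+\log N\right)}.$$
- **(B)** $\mathbf W$ is arbitrary with $\|\mathbf W\|\le\varepsilon$, where $(\log N)^{-b}\le\varepsilon\le1/4$.
- **(C)** $\mathbf W$ is arbitrary with $\max_j\|\mathbf f_j^T\mathbf W\|\le1/4$.

The upper limit in (G) is the usual scale for finding a unit row by its energy when $\mathbf F=\mathbf I$. Some lower limit on the noise is needed for our converse, since $2K$ rows suffice without noise.

**Definition 2:** A matrix $\mathbf F$ is *reliable* if some decoder $\{\mathbf Y,\mathbf F\}\mapsto\mathcal J$ returns $\mathcal I$ for every $\mathbf X\in\mathcal X$. In (G) it must do so with probability at least $2/3$. In (B) and (C) it must do so for every admissible $\mathbf W$. The least number of rows of a reliable matrix is $M^*$.

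## 3. Hidden columns and decoder failure

**Definition 3:** Let $L=\lfloor(K-1)/2\rfloor$. A *hiding vector* is a vector $\mathbf v=\mathbf e_i+\mathbf g$ with $g(i)=0$, $\|\mathbf g\|_0\le L$ and $\|\mathbf g\|^2\le d$.

**Lemma 4:** The matrix $\mathbf F$ is not reliable if two hiding vectors with disjoint supports both satisfy

- $\|\mathbf F\mathbf v\|^2\le\sigma^2\sqrt S/4$ in model (G),
- $\|\mathbf F\mathbf v\|\le\varepsilon$ in model (B),
- $\|\mathbf F^T\mathbf F\mathbf v\|_\infty\le1/4$ in model (C).

**Proof:** Let the vectors be $\mathbf v=\mathbf e_i+\mathbf g$ and $\mathbf v'=\mathbf e_{i'}+\mathbf g'$. Choose a set $\mathcal T$ of $K-1$ indices that contains the supports of $\mathbf g,\mathbf g'$ and avoids $i,i'$. Divide it into $S$ groups of size at most $d$, some possibly empty.

For $l$ in group $s$, let row $l$ of $\mathbf X_0$ be $(1+|g(l)|+|g'(l)|)\mathbf e_s^T$. Let the other rows be zero. The columns of $\mathbf X_0$ have disjoint supports, so $\|\mathbf X_0\|\le3\sqrt d$. For every unit vector $\mathbf u\in\mathbb R^S$, the signals

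$$\mathbf X_0+\mathbf v\mathbf u^T\quad\text{and}\quad\mathbf X_0+\mathbf v'\mathbf u^T$$

therefore lie in $\mathcal X$. Their support sets are $\mathcal T\cup\{i\}$ and $\mathcal T\cup\{i'\}$.

In (B) and (C), the noises $-\mathbf F\mathbf v\mathbf u^T$ and $-\mathbf F\mathbf v'\mathbf u^T$ are admissible. Both signals then give $\mathbf Y=\mathbf F\mathbf X_0$.

In (G), draw $\mathbf u$ uniformly from $\{\pm S^{-1/2}\}^S$. Let $P,P'$ be the two resulting laws of $\mathbf Y$, and let $P_0$ be the law for $\mathbf X_0$. With an independent copy $\tilde{\mathbf u}$,

$$1+\chi^2(P\|P_0)=\mathbb E\exp\left(\frac{\|\mathbf F\mathbf v\|^2\mathbf u^T\tilde{\mathbf u}}{\sigma^2}\right)\le\exp\left(\frac{\|\mathbf F\mathbf v\|^4}{2\sigma^4S}\right)\le e^{1/32}.$$

So $P$, and likewise $P'$, is within total variation distance $0.1$ of $P_0$. Every decoder fails with probability at least $0.4$ on one of these signals. ∎

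Multiplication on the right by a generic rotation makes every entry of the nonzero rows nonzero. The lemma therefore also holds if each of the $S$ vectors must have support exactly $\mathcal I$, as in [1].

We now construct hiding vectors. Lemmas 5–8 concern an arbitrary $M\times N$ matrix with columns of norm at most one. In them, $L$ is any positive integer.

Model (C) is the simplest case. We start from a dense null vector with one large entry, as in [9]. We round it using the following theorem of Bansal, Dadush, Garg and Lovett [10, Theorem 1.3]. Given vectors $\mathbf z_l$ of norm at most one and numbers $t_l\in[-1,1]$, there are random signs $\xi_l$ such that, for every $\mathbf u$,

$$\mathbb E\exp\Big(\mathbf u^T\sum_l(\xi_l-t_l)\mathbf z_l\Big)\le e^{20\|\mathbf u\|^2}.\tag{2}$$

**Lemma 5:** Let $N\ge3$ and $M\log N\le(L/160)^2$. Every set $\mathcal A$ of at least $\max\{2M,L\}$ indices supports a vector $\mathbf v=\mathbf e_i+\mathbf g$ with

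$$g(i)=0,\quad\|\mathbf g\|_0\le L,\quad\|\mathbf g\|\le6\sqrt{M/L},\quad\|\mathbf F^T\mathbf F\mathbf v\|_\infty\le1/4.$$

**Proof:** Let $\boldsymbol\Pi$ project onto the row space of the submatrix $\mathbf F_{\mathcal A}$. Some $i$ has $\|\boldsymbol\Pi\mathbf e_i\|^2=\Pi(i,i)\le M/|\mathcal A|\le1/2$. Rescaling $\mathbf e_i-\boldsymbol\Pi\mathbf e_i$ gives a null vector $\mathbf e_i+\mathbf w$ with

$$w(i)=0,\qquad\|\mathbf w\|\le2\sqrt{M/|\mathcal A|},\qquad\|\mathbf w\|_1\le2\sqrt M.$$

Put $\tau=4\sqrt M/L$. Round each entry of $\mathbf w$ that is not a multiple of $\tau$ to one of the two adjacent multiples. Choose the directions by (2), with $\mathbf z_l=(\mathbf f_l,\operatorname{sign}w(l))/\sqrt2$ and with $t_l$ the position of $w(l)$ in its interval, rescaled to $[-1,1]$. The result $\mathbf g$ has $g(l)-w(l)=\tau(\xi_l-t_l)/2$ at these entries.

By (2), each of the $N+1$ numbers $\mathbf f_j^T\mathbf F(\mathbf g-\mathbf w)$ and $\|\mathbf g\|_1-\|\mathbf w\|_1$ exceeds $10\tau\sqrt{\log N}$ in magnitude with probability at most $2N^{-5/2}$. Choose an outcome in which none does.

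Since $10\tau\sqrt{\log N}\le1/4$, the correlation bound holds. Also $\|\mathbf g\|_1\le4\sqrt M=\tau L$, so $\|\mathbf g\|_0\le L$. Finally, $\|\mathbf g\|\le\|\mathbf w\|+\tau\sqrt L\le6\sqrt{M/L}$. ∎

Models (G) and (B) require a small Euclidean residual. Sampling $L$ columns by Maurey's method [11] guarantees only a residual of order $\sqrt{M/L}$, which is too large when $M\ge L$.

We will approximate this residual by further columns and repeat. For random matrices, the quotient property [12] gives a cheap representation of every residual. For an arbitrary matrix, we obtain a substitute by first reweighting the columns. The weights solve an entropy-penalized version of the minimum covariance determinant problem [13].

Let $\Omega=\{1,\dots,N\}\times\{\pm1\}$. For $\omega=(l,\xi)\in\Omega$, put $\mathbf f_\omega=\xi\mathbf f_l$. For a distribution $p$ on $\Omega$, put $\boldsymbol\Sigma_p=\mathbb E_p[\mathbf f\mathbf f^T]$. Let $\psi(t)=t-1-\log t$.

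**Lemma 6:** For any $B,\lambda>0$, there is a strictly positive distribution $\nu$ on $\Omega$, invariant under a change of sign, with the following properties. Define

$$\mathbf Q=(\boldsymbol\Sigma_\nu+\lambda\mathbf I)^{-1/2},\quad\mathbf a_\omega=\mathbf Q\mathbf f_\omega,\quad\mathbf V=\sqrt\lambda\,\mathbf Q,\quad\mathbf T_p=\mathbb E_p[\mathbf a\mathbf a^T]+\mathbf V^2.$$

Then $\mathbf T_\nu=\mathbf I$, and

$$\operatorname{tr}\psi(\mathbf T_p)\le B\,D(p\|\nu)\quad\text{for every }p,\tag{3}$$

$$\max_\omega\nu(\omega)\le\frac1N\exp\left(\frac MB\left(1+\log\Big(1+\frac1{\lambda M}\Big)\right)\right).\tag{4}$$

**Proof:** Let $\mu$ be uniform on $\Omega$, and let $\nu$ minimize

$$\Phi(p)=\log\det(\mathbf I+\boldsymbol\Sigma_p/\lambda)+B\,D(p\|\mu).$$

The first term is smooth, and the second has infinite slope at the boundary of the simplex. Hence $\nu$ is strictly positive. The Lagrange condition gives a constant $\kappa$ such that

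$$B\log\frac{\nu(\omega)}{\mu(\omega)}+\|\mathbf a_\omega\|^2=\kappa\quad\text{for all }\omega.\tag{5}$$

In particular, $\nu$ is sign invariant. The identity $\mathbf T_\nu=\mathbf I$ holds by definition, so $\mathbb E_\nu\|\mathbf a\|^2\le M$. Averaging (5) under $\nu$ and using $\operatorname{tr}\boldsymbol\Sigma_\mu\le1$, we get

$$\kappa\le\Phi(\nu)+M\le\Phi(\mu)+M\le M\log\Big(1+\frac1{\lambda M}\Big)+M.$$

Together with (5), this proves (4).

Also by (5), $B\,D(p\|\mu)=B\,D(p\|\nu)+\kappa-\mathbb E_p\|\mathbf a\|^2$. Hence

$$0\le\Phi(p)-\Phi(\nu)=\log\det\mathbf T_p-(\operatorname{tr}\mathbf T_p-M)+B\,D(p\|\nu),$$

which is (3). ∎

We use two consequences of (3). Since $\max\{t-2,0\}\le2\psi(t)$,

$$\mathbb E_p[\mathbf a^T\mathbf A\mathbf a]\le2\operatorname{tr}\mathbf A+2B\,D(p\|\nu)\quad\text{whenever }\mathbf 0\preceq\mathbf A\preceq\mathbf I.\tag{6}$$

Since $\psi(t)>1/2$ for $t\le1/4$,

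$$\mathbf T_p\text{ has at most }2B\,D(p\|\nu)\text{ eigenvalues below }1/4.\tag{7}$$

Now let $R=180$. Take an integer $n\ge100R^2$ and a number $k\ge\max\{1,M/n\}$, and put

$$\Gamma=100R^2k,\qquad B=\frac{n}{100R^2\Gamma},\qquad H=e^{2+2M/B}.\tag{8}$$

Apply Lemma 6 with this $B$ and any $\lambda>0$. For a distribution $p$ and a vector $\mathbf y\in\mathbb R^M$, define

$$\mathbf m(p,\mathbf y)=\mathbb E_p\mathbf a+\mathbf V\mathbf y,\qquad\operatorname{cost}(p,\mathbf y)=D(p\|\nu)+\tfrac12\|\mathbf y\|^2,$$

$$\mathcal K=\left\{\mathbf m(p,\mathbf y):\ \operatorname{cost}(p,\mathbf y)\le\Gamma,\ \ \mathbb E_\nu(p/\nu)^2\le H\right\}.$$

The set $\mathcal K$ is compact, convex and symmetric. The next lemma says that sampling errors are small in the norm $\|\cdot\|_{\mathcal K}$ whose unit ball is $\mathcal K$.

**Lemma 7:** The set $\mathcal K$ contains the Euclidean unit ball. If $D(p\|\nu)\le\Gamma$, $n'\ge n$, and $\omega_1,\dots,\omega_{n'}$ are independent samples from $p$, then

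$$\mathbb E\Big\|\frac1{n'}\sum_{t=1}^{n'}\mathbf a_{\omega_t}-\mathbb E_p\mathbf a\Big\|_{\mathcal K}\le\frac1{20}.$$

**Proof:** *First, we prove the inclusion.* For $\|\mathbf w\|\le1$, define a distribution $\tilde p$ by

$$\tilde p/\nu=2\max\{\mathbf w^T\mathbf a,0\}+1-\mathbb E_\nu|\mathbf w^T\mathbf a|.$$

Sign invariance gives $\mathbf m(\tilde p,\mathbf V\mathbf w)=\mathbf T_\nu\mathbf w=\mathbf w$. It also gives $\mathbb E_\nu(\tilde p/\nu)^2\le(\sqrt2+1)^2<6<H$. The cost is at most $\log6+1/2\le\Gamma$. Thus $\mathbf w\in\mathcal K$.

*Second, we bound the norm by a smooth function.* For $\mathbf x\in\mathbb R^M$, let

$$\Psi(\mathbf x)=\min_{q\le H\nu,\ \mathbf y}\left\{\frac{\operatorname{cost}(q,\mathbf y)}\Gamma+\frac12\|\mathbf x-\mathbf m(q,\mathbf y)\|^2\right\},$$

where $q$ ranges over distributions. At the minimizer, denote the cost by $c(\mathbf x)$ and put $\mathbf r(\mathbf x)=\mathbf x-\mathbf m(q,\mathbf y)$.

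The function $\Psi$ is the Moreau envelope of a convex function. So it is convex, and its gradient $\mathbf r$ is 1-Lipschitz. Its Hessian $\mathbf A(\mathbf x)$ exists almost everywhere and satisfies $\mathbf 0\preceq\mathbf A\preceq\mathbf I$. Since $\Psi(\mathbf 0)=0$, convexity gives

$$c(\mathbf x)/\Gamma+\tfrac12\|\mathbf r(\mathbf x)\|^2=\Psi(\mathbf x)\le\mathbf x^T\mathbf r(\mathbf x).\tag{9}$$

Mixing the minimizer with $(\nu,\mathbf 0)$ shows that $\|\mathbf m(q,\mathbf y)\|_{\mathcal K}\le\max\{1,c(\mathbf x)/\Gamma\}$. By the first step,

$$\|\mathbf x\|_{\mathcal K}\le1+c(\mathbf x)/\Gamma+\|\mathbf r(\mathbf x)\|.\tag{10}$$

*Third, we bound the Hessian.* We claim that, almost everywhere,

$$\operatorname{tr}\mathbf A(\mathbf x)\le8M/\Gamma+4B\,c(\mathbf x)+2B+1.\tag{11}$$

If $c(\mathbf x)>M/B$, this follows from $\operatorname{tr}\mathbf A\le M$. Otherwise, let $(q,\mathbf y)$ be the minimizer and put $\mathcal U=\{\omega:q(\omega)<H\nu(\omega)\}$. The terms of $D(q\|\nu)$ indexed by $\mathcal U$ sum to at least $-1$. Hence $q(\mathcal U^c)\log H\le c(\mathbf x)+1$, and (8) gives $q(\mathcal U)\ge1/2$.

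Let $q'$ be $q$ conditioned on $\mathcal U$. The terms of $D(q\|\nu)$ outside $\mathcal U$ are positive, so $D(q'\|\nu)\le2c(\mathbf x)+1$. Put

$$\bar{\mathbf a}=\mathbb E_{q'}\mathbf a,\qquad\mathbf C=q(\mathcal U)\operatorname{Cov}_{q'}(\mathbf a)+\mathbf V^2.$$

For any vector $\mathbf h$ and small $|t|$, the pair

$$q_t=q\cdot\left(1+t\,\mathbf 1_{\mathcal U}\,\mathbf h^T(\mathbf a-\bar{\mathbf a})\right),\qquad\mathbf y_t=\mathbf y+t\mathbf V\mathbf h$$

is feasible. It changes $\mathbf m$ by $t\mathbf C\mathbf h$, and its cost has second derivative $\mathbf h^T\mathbf C\mathbf h$ at $t=0$. Use the pairs at $\pm t$ to bound $\Psi(\mathbf x+t\mathbf w)+\Psi(\mathbf x-t\mathbf w)-2\Psi(\mathbf x)$ from above. Letting $t\to0$ gives

$$\mathbf w^T\mathbf A\mathbf w\le\mathbf h^T\mathbf C\mathbf h/\Gamma+\|\mathbf w-\mathbf C\mathbf h\|^2.$$

The choice $\mathbf h=(\mathbf C+\mathbf I/\Gamma)^{-1}\mathbf w$ yields $\mathbf A\preceq(\mathbf I+\Gamma\mathbf C)^{-1}$.

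Now $\mathbf C\succeq\frac12(\mathbf T_{q'}-\bar{\mathbf a}\bar{\mathbf a}^T)$. By (7) and interlacing, at most $2B(2c(\mathbf x)+1)+1$ eigenvalues of $\mathbf C$ lie below $1/8$. This proves (11).

*Fourth, we evaluate these bounds at a random point.* Take standard Gaussian variables $\gamma_1,\dots,\gamma_n$ and a standard Gaussian vector $\boldsymbol\gamma\in\mathbb R^M$, independent of each other and of the samples. Put

$$\mathbf z=\frac1n\sum_{t=1}^n\gamma_t\mathbf a_{\omega_t},\qquad\mathbf x=R\left(\mathbf z+\boldsymbol\gamma/\sqrt n\right).$$

Given the samples, $\mathbf x$ is a nondegenerate centered Gaussian vector. Gaussian integration by parts [14] and exchangeability give

$$\mathbb E[\mathbf x^T\mathbf r(\mathbf x)]=\frac{R^2}n\left(\mathbb E\operatorname{tr}\mathbf A(\mathbf x)+\mathbb E[\mathbf a_{\omega_1}^T\mathbf A(\mathbf x)\mathbf a_{\omega_1}]\right).\tag{12}$$

The matrix $\mathbf A(\mathbf x)$ depends on $\omega_1$. We control this dependence by the information about a single sample, an idea used for generalization bounds in [15]. Independence of the samples, data processing and (6) give

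$$n\,\mathbb I(\omega_1;\mathbf x)\le\mathbb I(\omega_1,\dots,\omega_n;\mathbf x)\le\mathbb I(\mathbf z;\mathbf x)\le\frac n2\mathbb E\|\mathbf z\|^2=\frac12\mathbb E_p\|\mathbf a\|^2\le M+B\Gamma.$$

The third inequality compares $\mathcal N(\mathbf z,\mathbf I/n)$ with $\mathcal N(\mathbf 0,\mathbf I/n)$.

Let $\pi_{\mathbf x}$ be the conditional law of $\omega_1$ given $\mathbf x$. Then

$$\mathbb E\,D(\pi_{\mathbf x}\|\nu)=D(p\|\nu)+\mathbb I(\omega_1;\mathbf x)\le3\Gamma.$$

Applying (6) to $\pi_{\mathbf x}$, we obtain

$$\mathbb E[\mathbf a_{\omega_1}^T\mathbf A(\mathbf x)\mathbf a_{\omega_1}]\le2\,\mathbb E\operatorname{tr}\mathbf A(\mathbf x)+6B\Gamma.\tag{13}$$

Put $u=\mathbb E\,c(\mathbf x)/\Gamma$. It is finite because $\Psi(\mathbf x)\le\|\mathbf x\|^2/2$. Combining (9) and (11)–(13), and then using (8), gives

$$u+\tfrac12\mathbb E\|\mathbf r\|^2\le\frac{R^2}n\left(\frac{24M}\Gamma+12B\Gamma u+6B+3+6B\Gamma\right)\le0.39+0.12u.$$

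Thus $u\le1$ and $\mathbb E\|\mathbf r\|^2\le1$. By (10), $\mathbb E\|\mathbf x\|_{\mathcal K}\le3$.

*Last, we return to the sampling error.* Symmetrization and Jensen's inequality give

$$\mathbb E\Big\|\frac1n\sum_{t=1}^n\mathbf a_{\omega_t}-\mathbb E_p\mathbf a\Big\|_{\mathcal K}\le2\sqrt{\pi/2}\;\mathbb E\|\mathbf z\|_{\mathcal K}\le\frac3R\,\mathbb E\|\mathbf x\|_{\mathcal K}\le\frac1{20}.$$

A mean of $n'\ge n$ samples is the average of the means of its $n$-element subsets, so it satisfies the same bound. ∎

**Lemma 8:** There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1/2$, and put

$$\rho=\max\{1,M/L\},\qquad J=5+\lceil\log(\rho/\delta^2)\rceil.$$

If $L\ge C_0J$ and $\log(N/L)\ge C_0\rho^2J^3$, then there is a vector $\mathbf v=\mathbf e_i+\mathbf g$ with

$$g(i)=0,\quad\|\mathbf g\|_0\le L,\quad\|\mathbf g\|\le22\sqrt{M/L},\quad\|\mathbf F\mathbf v\|\le\delta.$$

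**Proof:** Use (8) with $n=\lceil L/(4J)\rceil$ and $k=4\rho J$, and take $\lambda=\delta^2/(64M\Gamma)$. For large $C_0$ we have $n\ge100R^2$, as required.

Every distribution allowed in the definition of $\mathcal K$ satisfies

$$\sum_\omega p(\omega)^2\le\theta:=H\max_\omega\nu(\omega).$$

We have $M/B\le10^4R^4k^2$ and $\log(1+1/(\lambda M))=O(J)$. So (4) gives $\theta\le N^{-1}\exp(O(\rho^2J^3))$, with absolute constants. For large $C_0$,

$$\theta\le\frac1{1000\max\{M,L\}}.\tag{14}$$

Since $\mathbb E_\nu\|\mathbf a\|^2\le M$, some $i$ has $\|\mathbf Q\mathbf f_i\|\le\sqrt M$. Put

$$s_j=4^{-j}\sqrt M,\qquad n_j=\max\{n,\lceil2^{-j-3}L\rceil\},\qquad\mathbf w_0=\mathbf Q\mathbf f_i.$$

By Lemma 7, $\mathbf w_0\in s_0\mathcal K$.

Suppose that $\mathbf w_j\in s_j\mathcal K$, where $0\le j<J$. Write $\mathbf w_j=s_j\mathbf m(p_j,\mathbf y_j)$ with an allowed pair. Draw $n_j$ independent samples $(l,\xi)$ from $p_j$, and let $\mathbf h_j$ be the average of the vectors $\xi\mathbf e_l$. Define

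$$\mathbf w_{j+1}=s_j\mathbf Q\left(\mathbb E_{p_j}\mathbf f-\mathbf F\mathbf h_j\right).$$

Lemma 7 and direct moment calculations give

$$\mathbb E\|\mathbf w_{j+1}\|_{\mathcal K}\le\frac{s_j}{20},\qquad\mathbb E\|\mathbf Q^{-1}\mathbf w_{j+1}\|^2\le\frac{s_j^2}{n_j},$$

$$\mathbb E\|\mathbf h_j\|^2\le\theta+\frac1{n_j},\qquad\mathbb E|h_j(i)|\le2\sqrt\theta.$$

By Markov's inequality, some outcome has all four quantities at most five times these bounds. Fix such an outcome. Then $\mathbf w_{j+1}\in s_{j+1}\mathcal K$, and the construction continues.

Let $\mathbf h=\sum_{j<J}s_j\mathbf h_j$. Summing the identities $\mathbf w_j=s_j\mathbf Q\mathbf F\mathbf h_j+s_j\mathbf V\mathbf y_j+\mathbf w_{j+1}$ gives

$$\mathbf f_i-\mathbf F\mathbf h=\sqrt\lambda\sum_{j<J}s_j\mathbf y_j+\mathbf Q^{-1}\mathbf w_J.$$

Since $\|\mathbf y_j\|^2\le2\Gamma$, the first term has norm at most $2\sqrt{\lambda M\Gamma}=\delta/4$. The second has squared norm at most $320\cdot8^{-J}\rho\le\delta^2/16$. Hence $\|\mathbf f_i-\mathbf F\mathbf h\|\le\delta/2$.

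By the choice of $n_j$ and by (14),

$$\|\mathbf h\|_0\le\sum_{j<J}n_j\le\frac L2+2J\le L,\qquad|h(i)|\le\frac{40}3\sqrt{M\theta}\le\frac12,$$

$$\|\mathbf h\|\le\sum_{j\ge0}4^{-j}\sqrt{45\cdot2^jM/L}\le11\sqrt{M/L}.$$

The vector $\mathbf v=(\mathbf e_i-\mathbf h)/(1-h(i))$ has the required properties. ∎

## 4. Main results

We begin with the sufficient conditions. The *thresholding decoder* returns the $K$ indices with the largest values of $\|\mathbf f_j^T\mathbf Y\|$. We combine it with DeVore's matrices [16]. The argument for part (b) follows the average-case analysis in [5].

**Theorem 9:** The following statements hold in each of the models (G), (B) and (C).

(a) There is an explicit matrix with $M=O(\min\{N,K+K^2/S\})$ for which thresholding succeeds for every $\mathbf X\in\mathcal X$. In (G), the failure probability is at most $4/N$.

(b) There is a random matrix satisfying (1) for which thresholding succeeds with probability at least $1-8/N$ for each fixed $\mathbf X\in\mathcal X$.

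**Proof:** Suppose that $\mathbf F$ has unit columns and that

$$\Big\|\sum_{l\in\mathcal I\setminus\{j\}}(\mathbf f_j^T\mathbf f_l)\,\mathbf x^l\Big\|\le\frac18\quad\text{for all }j.\tag{15}$$

Then $\mathbf b_j=\mathbf f_j^T\mathbf F\mathbf X$ has norm at least $7/8$ on $\mathcal I$ and at most $1/8$ elsewhere. In (B) and (C), the noise changes each norm by at most $1/4$, so thresholding succeeds.

In (G), put $\mathbf n_j=\mathbf f_j^T\mathbf W$. We use the Gaussian tail bound and the inequality $\mathbb P\{|\chi_S^2-S|\ge2\sqrt{St}+2t\}\le2e^{-t}$ of [17], with $t=2\log N$. With probability at least $1-4/N$, all $j$ satisfy

$$|\langle\mathbf b_j,\mathbf n_j\rangle|\le0.1\|\mathbf b_j\|,\qquad\left|\|\mathbf n_j\|^2-S\sigma^2\right|\le0.01.$$

Then $\|\mathbf f_j^T\mathbf Y\|^2-S\sigma^2$ is above $0.5$ on $\mathcal I$ and below $0.1$ elsewhere. It remains to obtain (15).

Let $r=\lceil2\beta\rceil$, and let $q\ge\sqrt K$ be a prime. Index $q^2$ rows by $\mathbb Z_q^2$. A polynomial of degree at most $r$ over $\mathbb Z_q$ defines a column that equals $q^{-1/2}$ on its graph and zero elsewhere. There are $q^{r+1}\ge N$ such columns. Distinct columns have inner product at most $r/q$.

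For (a), the left side of (15) is at most $(r/q)\sqrt K\,\|\mathbf X\|\le5r\sqrt{dK}/q$. Take the least prime $q\ge40r\sqrt{dK}$. Then $M=q^2=O(dK)$. If this exceeds $N$, use the identity matrix.

For (b), multiply the columns by independent uniform signs. Since $\|\mathbf X\|_F^2\le25d\min\{K,S\}\le50K$, the left side of (15) has median at most $10r\sqrt K/q$.

By Talagrand's inequality [18, Theorem 4.7], the norm of a sum $\sum_l\xi_l\mathbf z_l$ with independent uniform signs exceeds its median by $t$ with probability at most $4e^{-t^2/(8s^2)}$. Here $s^2=\max_{\|\mathbf u\|=1}\sum_l\langle\mathbf z_l,\mathbf u\rangle^2$, so $s\le5r\sqrt d/q$ in our case. Take $t=4s\sqrt{\log N}$ and the least prime $q\ge80r(\sqrt K+2\sqrt{d\log N})$. Then (15) holds with probability at least $1-4/N$, and $M=O(K+d\log N)$ satisfies (1). ∎

The next theorem is our main result. It applies to every matrix and every decoder.

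**Theorem 10:** Under the assumptions of Sec. 2, there is a constant $c>0$ such that, for every $S\ge1$,

$$M^*\ge cK\min\{d,\Lambda\}\qquad\text{in models (G) and (B)},\tag{16}$$

$$M^*\ge c\min\{N,\ Kd,\ K^2/\log N\}\qquad\text{in model (C)}.\tag{17}$$

**Proof:** Let $L=\lfloor(K-1)/2\rfloor\ge K/3$. Take two disjoint sets of $\lfloor N/2\rfloor$ columns of $\mathbf F$.

First, suppose that $M\le cK\min\{d,\Lambda\}$, where $c\le1$. We apply Lemma 8 to each set with $\delta=\frac12(\log N)^{-b}$. We have $\rho\le\max\{1,3c\Lambda\}$ and $J\le C\log\log N$, where $C$ depends only on $b$. Thus

$$\rho^2J^3\le C^3\max\{(\log\log N)^3,\ 9c^2\log N\}.$$

On the other hand,

$$\log\frac{\lfloor N/2\rfloor}L\ge\log\frac NK\ge\frac\alpha{1+\alpha}\log N.$$

Both hypotheses of Lemma 8 therefore hold for small $c$ and large $K$.

The two resulting vectors have disjoint supports. They are hiding vectors, because $22^2M/L\le d$ for small $c$. Also $\delta\le\varepsilon$ in (B), and $\delta^2\le\sigma^2\sqrt S/4$ in (G). By Lemma 4, $\mathbf F$ is not reliable.

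Second, suppose that $M$ is at most the right side of (17). For small $c$, Lemma 5 applies to each set and $36M/L\le d$. Lemma 4 again shows that $\mathbf F$ is not reliable. ∎

**Corollary 11:** Under the assumptions of Sec. 2, the following statements hold.

(a) In all three models, $M^*=O(K)$ if and only if $S=\Omega(K)$.

(b) In (G) and (B), $M^*=\Theta(K+K^2/S)$ for $S\ge K/\Lambda$, and $M^*=\Omega(K\Lambda)$ for smaller $S$.

(c) In (C), $M^*=\Theta(\min\{N,K+K^2/S\})$ for every $S\ge\log N$.

**Proof:** Compare Theorem 9(a) with Theorem 10, using $Kd=\Theta(K+K^2/S)$. For (a), note that $\Lambda$, $N/K$ and $K/\log N$ all tend to infinity. For (b), $S\ge K/\Lambda$ gives $d\le2\Lambda$, and smaller $S$ gives $d\ge\Lambda$. For (c), $S\ge\log N$ gives $Kd\le2K^2/\log N$. ∎

Our last result shows that the Gaussian ensemble does not attain this tradeoff. The proof uses greedy approximation from fresh blocks of columns, as in sparse regression codes [19].

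**Theorem 12:** Let $\mathbf F$ be a standard Gaussian matrix with its columns scaled to unit norm. There is a constant $c>0$ such that, if $M\le cK\log N/\log(1/\varepsilon)$, then with probability at least $1-2e^{-K/24}$ there is no $S$ for which $\mathbf F$ is reliable in model (B).

**Proof:** Take $L$ and the two sets of columns as above. In each set, reserve one column $\mathbf f_i$ and form $L$ disjoint blocks of $P=\lfloor(\lfloor N/2\rfloor-1)/L\rfloor$ other columns. Then $\log P=\Omega(\log N)$.

Start with the residual $\mathbf f_i$. From each block in turn, select the column most correlated with the residual, and subtract the projection of the residual on that column. By Pythagoras' theorem, the squared coefficients sum to at most one. The final residual is thus $\mathbf F\mathbf v$, where $\mathbf v$ is a hiding vector for every $S$.

Consider a fresh block before normalization. With probability at least $3/4$, the largest squared coordinate along the residual is at least $\log P$. The remaining coordinates of that column are independent of this choice, and their squared norm is at most $4M$ with probability at least $3/4$. So, given the past, the step reduces the squared residual by at least the fraction

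$$\eta=\frac{\log P}{\log P+4M}$$

with probability at least $1/2$.

By Hoeffding's inequality, at least $L/4$ steps do so with probability at least $1-e^{-L/8}$. In that case $\|\mathbf F\mathbf v\|^2\le e^{-\eta L/4}\le\varepsilon^2$ for small $c$ and large $K$. Lemma 4 completes the proof. ∎

**Comments:** First, Theorems 9(b) and 10 separate the two kinds of guarantee. At $S=\lceil\log N\rceil$, a random matrix with $O(K)$ rows serves each fixed signal, but no matrix with $O(K)$ rows serves all signals. Consequently, no argument based on a signal prior chosen independently of $\mathbf F$ can prove (16).

Second, the proof in [1] assumes that the smallest eigenvalue of a residual covariance matrix exceeds the noise variance. For $S\ge2$, this fails for any candidate set that misses exactly one index, because one row has rank one. Theorem 9(b) obtains (1) on $\mathcal X$ without that assumption.

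Third, take $S=\Omega(K)$ and constant $\varepsilon$ in (B). An explicit matrix then needs $O(K)$ rows, whereas a Gaussian matrix needs $\Omega(K\log N)$ rows with any decoder. A related advantage of code-based matrices is known for point queries [20].

Last, we have not determined $M^*$ for $S<K/\Lambda$ in (G) and (B), or for $S<\log N$ in (C). In (B), the formula $K+K^2/S$ cannot hold for all $S$, since a restricted isometry with $O(K\log N)$ rows is always reliable.

## 5. Conclusions

We have studied the tradeoff between $M$ and $S$ when one matrix must serve every signal in $\mathcal X$. For $K^{1+\alpha}\le N\le K^\beta$ and the noise levels of Sec. 2, order $K$ measurements per vector are possible exactly when there are at least order $K$ vectors.

The optimal number of measurements has order $K+K^2/S$ for $S\ge K/\Lambda$ under Gaussian or spectrally bounded noise. The same order, capped at $N$, holds for all $S\ge\log N$ under correlation-bounded noise. An explicit matrix with thresholding attains it in both cases.
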